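# Policy evaluation in tabular reinforcement learning with fewer samples per state than the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the value of a finite Markov reward process, started from a known distribution, from $N$ sampled transitions per state. Let $H$ be the effective horizon. The plug-in estimator fails when $N\ll H$, since a single trajectory can leave a state far more often than that state was sampled. We show that this barrier is not fundamental. Let $D_{\rm eff}$ be the inverse collision probability of the discounted occupancy measure, let $\varepsilon\le\sqrt H$ be the target accuracy, and put $L=\log(4H/\varepsilon)$. Once $D_{\rm eff}$ exceeds a fixed power of $4H/\varepsilon$, the minimax number of samples per state is
$$\sqrt H\,L+\frac{HL^2}{\log D_{\rm eff}}$$
up to universal constants. No assumption of mixing, reversibility or sparsity is made. The estimator runs in polynomial time, and averages rollouts that reuse samples with signed weights. Its bias is below $\varepsilon$ on every instance as soon as $N\gtrsim\sqrt H\,L$. The analysis combines a unitary representation of sample reuse at one state with a count of Eulerian circuits that separates the errors made at different states.

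## 1 Introduction

Fixing a policy in a Markov decision process produces a Markov reward process (MRP), and policy evaluation asks for its long-term reward. In the generative model, the learner sees $N$ transitions from each of $D$ states. The standard method is the plug-in estimator, which solves the Bellman equation of the empirical model.

Pananjady and Wainwright [PW19] gave instance-dependent bounds for this estimator. In their closing discussion, they recalled that plug-in rules can usually be improved when estimating functionals of discrete distributions, and asked whether the same holds for policy evaluation. For entropy and support size, the improvement is an *enlargement of the sample size*: a well-designed estimator saves a factor logarithmic in the size of the alphabet.

For MRPs, the natural place to look for such a gain is below the effective horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Consider a state with reward one that moves to a worthless absorbing state with probability $q$ per step. Its value is $H$ when $q=0$ and about $H/2$ when $q=1/H$. If $N\ll H$, the two cases usually produce identical data. Thus no method can estimate the value function in the $\ell_\infty$-norm.

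Policies, however, are usually compared through one number: the value $J$ under an initial distribution. When the process spreads over many states, errors at individual states may average out, provided that they are unbiased. We determine how many samples per state are needed to estimate $J$ in this setting. The answer decreases like $1/\log D$ until it reaches the square root of the horizon.

| Target | Method | Source | Samples per state |
|---|---|---|---|
| Value function, $\ell_\infty$ | Plug-in | [AMK13, PW19, LWCC20] | $H^3/\varepsilon^2$, up to logarithms |
| $J$ | Plug-in | Proposition 1 | at least $H^2/\varepsilon$ |
| $J$ | Replay without reuse | special case of Theorem 1 | $HL$ |
| $J$ | **Signed replay** | Corollary 1 | $\sqrt H L+HL^2/\log D_{\rm eff}$ |
| $J$ | **Any method** | Theorem 2 | at least $\sqrt H L+HL^2/\log D_{\rm eff}$ |

**Table 1.** Orders of the sample size for accuracy $\varepsilon\le 1$ and large $H$. The rows for $J$ assume that $D_{\rm eff}$ exceeds a fixed power of $H/\varepsilon$.

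**Related work:** Azar et al. [AMK13] found the minimax $\ell_\infty$-rate under the generative model. The main plug-in bounds of [PW19] need $N\gtrsim H^2$, and Khamaru et al. [KPRWJ20] developed the corresponding local minimax theory. Li et al. [LWCC20] lowered the requirement to $N\gtrsim H$, up to logarithms. Zurek and Chen removed it from span-dependent bounds [ZC24] and later obtained sharp logarithmic factors [ZC26]. In the worst case, all of these bounds are trivial when $N\ll H$. Efficiency results for the scalar value [YW20, DJW20] also concern larger samples. Assembling trajectories from stored transitions, each used at most once, is due to Fonteneau et al. [FMWE10] and Mandel et al. [MLBP16].

Sample size enlargement was developed in [VV11, JVHW15, OSW16, WY19], and the second term of our rate has the form found by Wu and Yang [WY19] for support size. Ma et al. [MZJW22] used Chebyshev polynomials for off-policy evaluation in bandits. Tian et al. [TKV17] studied large populations of coins, each tossed a few times. In these problems the target is essentially a sum of low-dimensional terms. The value of an MRP has no such form: it couples all rows of the transition matrix, and each row has arbitrary dimension.

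For reversible chains, short walks determine long-run behavior through polynomial approximation on the real spectrum [Car85, CKSV18]. This route is closed in general. A chain with two lanes, swapped or not at each of $H$ layers, computes a parity, so any polynomial approximating its value has total degree of order $H$. Our result says that the degree *in each row* can still be lowered to about $\sqrt H$.

We borrow several tools. Lemma 1 adapts the small-error approximation of the AND function by Buhrman et al. [BCWZ99]; trade-offs between degree and coefficient size of this kind appear in [HV22]. The unitary operator in Lemma 2 is Grover's diffusion operator [Gro96], which is also used for mean estimation in [KO23]. Lemma 3 uses the bijection behind the BEST theorem [AB51], in the spirit of Whittle's formula for transition counts [Whi55]. The lower bound follows the moment-matching method [CL11, WY19].

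**Contributions:** Theorem 1 gives an estimator whose bias is at most $\varepsilon$ on every MRP when $N\gtrsim\sqrt H L$, along with an instance-dependent bound on its variance. Theorem 2 gives a matching lower bound, and Corollary 1 states the resulting sample complexity. This answers the question of [PW19] affirmatively for the scalar value. To our knowledge, it is the first guarantee with $N=o(H)$ that assumes only a well-spread occupancy measure.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $c,c_1,c_2,\dots$ for positive universal constants. For a signed measure $\nu$ and a complex function $g$ on a finite set, $\langle\nu,g\rangle=\sum_y\nu(y)g(y)$. The function $g_1\otimes\dots\otimes g_m$ maps $(y_1,\dots,y_m)$ to $\prod_l g_l(y_l)$. Absolute values of matrices and the order $\preceq$ are entrywise.

## 2 Background and problem formulation

### 2.1 Markov reward processes and their values

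An MRP on $\mathcal X=[D]$ consists of a stochastic matrix $\mathbf P$ with rows $p_x$ and a reward vector $r\in[0,1]^D$. We fix $\gamma\in[\tfrac12,1)$ and set $H=1/(1-\gamma)$. The value function is $\theta^*=(\mathbf I-\gamma\mathbf P)^{-1}r$. For a known initial distribution $\mu$, the value and the occupancy measure are
$$J=\langle\mu,\theta^*\rangle,\qquad d=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mu\mathbf P^k .$$
The *effective number of states* is $D_{\rm eff}=1/\|d\|_2^2\in[1,D]$. The usual coverage condition for uniform sampling, $d(x)\le C/D$ for all $x$, implies $D_{\rm eff}\ge D/C$.

### 2.2 Observation model

For each $x\in\mathcal X$ and $k\in[N]$, we observe a next state $X_{k,x}\sim p_x$ and a reward $R_{k,x}\in[0,1]$ with mean $r(x)$. All observations are independent. The model covers the evaluation of a randomized policy in a decision process, by taking state-action pairs as states.

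## 3 Main results

We first describe the estimator and its guarantees, and then turn to optimality.

### 3.1 The signed replay estimator

Given $\varepsilon\in(0,1]$, define
$$L=\log\frac{4H}{\varepsilon},\qquad T=\Big\lceil\frac{L}{\log(1/\gamma)}\Big\rceil,\qquad\Lambda=\lceil20L\rceil .$$
These choices give
$$e^L\ge8,\qquad 3\le T\le 2HL\le e^{2L},\qquad H\gamma^T\le\varepsilon/4,\qquad\gamma^{1-T}\le e^L. \tag{1}$$
We assume that $N^2\ge1024\,T\Lambda$, which holds whenever $N\ge208\sqrt H L$.

A simulated trajectory may need $m>N$ exits from one state. We supply them by repeating samples, and cancel the resulting error by a signed mixture of repetition rates. The mixture comes from the following lemma.

**Lemma 1.** *For $N<m\le T$, let $a_m=(N/64m)^2/\Lambda$. There is an explicit real polynomial $Q_m(v)=\sum_i\alpha_{m,i}v^i$ of degree at most $512m\Lambda/N$ such that*
$$Q_m(1)=1,\qquad |Q_m(e^{-a_mk})|\le2e^{-\Lambda}\ \text{ for } k=1,2,\dots,\qquad A_m:=\sum_i|\alpha_{m,i}|\le e^{512m\Lambda/N}.$$

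A rollout assigns to each state $x$, independently, a label $m_x$, an ordered *deck* of next states, and a weight $W_x$. A positive label is a guess of the number of visits to $x$.

- The label takes each value in $\{N+1,\dots,T\}$ with probability $T^{-2}$. It is zero with the remaining probability $\pi_0\ge1-1/T$.
- If $m_x=0$, the deck is $(X_{1,x},\dots,X_{N,x})$ and $W_x=1/\pi_0$.
- If $m_x=m>0$, draw an index $i$ with probability $|\alpha_{m,i}|/A_m$, and set $W_x=T^2A_m\,\mathrm{sign}(\alpha_{m,i})$. Form a list of length $m$ starting with $X_{1,x}$. Each later entry repeats its predecessor with probability $e^{-a_mi}$, and is otherwise the next unused sample at $x$. If this requires more than $N$ samples, the deck is empty. Otherwise the deck is a uniform shuffle of the list.

The rollout then produces an output $Z$ as follows.

1. Draw $x_0\sim\mu$, and draw $\tau\ge0$ with $\mathbb P(\tau=k)=(1-\gamma)\gamma^k$. If $\tau\ge T$, output zero.
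2. For $i=0,\dots,\tau$, *visit* $x_i$. Stop and output zero if its deck is empty, or if the labels of the distinct states visited so far sum to more than $T$. Otherwise remove the top card of its deck and call it $x_{i+1}$.
3. If a visited state with a positive label has cards left, output zero. Otherwise output
$$Z=H\,R_{1,x_\tau}\prod_{x\in\{x_0,\dots,x_\tau\}}W_x .$$

The *signed replay estimator* $\widehat J$ is the average of $D$ rollouts, run on the same data with independent internal randomness. Decks need only be built on a first visit. After tabulating the polynomials, the total cost is therefore $O(DT)$ operations. When $N\ge T$, all labels vanish and no rollout reads a sample twice.

### 3.2 Guarantees for signed replay

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $N\ge208\sqrt H L$. The following statements hold for every MRP and every initial distribution.*

*(a) The bias satisfies $|\mathbb E\widehat J-J|\le\varepsilon/2$.*

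*(b) The variance satisfies*
$$\operatorname{var}(\widehat J)\le\frac{1}{D_{\rm eff}}\exp\Big\{c_1\Big(L+\frac{HL^2}{N}\Big)\Big\}.$$

Part (a) does not depend on the number of states or on coverage. Taking $\mu$ to be each point mass in turn gives an estimator of the whole value function with $\|\mathbb E\widehat\theta-\theta^*\|_\infty\le\varepsilon/2$. By comparison, Proposition 1 in Appendix A shows that the plug-in estimator can have bias of order $H\min\{1,H/N\}$, however large $D_{\rm eff}$ is.

Part (b) gives the price of removing the bias. The variance grows exponentially in $H/N$, and averaging over states pays for this growth as long as the exponent stays below $\log D_{\rm eff}$.

### 3.3 Can any estimator do better?

For an integer $n$, let $\mathfrak M(n)$ be the set of finite MRPs, with their initial distributions, for which $D_{\rm eff}\ge n$. Let $N^*(n,\varepsilon)$ be the least $N\ge1$ for which some estimator is within $\varepsilon$ of $J$ with probability at least $3/4$ on every instance in $\mathfrak M(n)$. We keep the notation $L=\log(4H/\varepsilon)$ when $\varepsilon>1$.

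**Theorem 2.** *If $L\ge12$ and $n\ge e^{3L}$, then*
$$N^*(n,\varepsilon)\ge c_2\Big(\sqrt H L+\frac{HL^2}{\log n}\Big).$$
*The bound already holds for MRPs with $2n$ states, known rewards and $\|d\|_\infty\le1/n$.*

Together, the two theorems determine the sample complexity.

**Corollary 1.** *For all $\gamma\in[\frac12,1)$, $\varepsilon\in(0,\sqrt H]$ and $n\ge(4H/\varepsilon)^{c_3}$,*
$$N^*(n,\varepsilon)\asymp\sqrt H\,\log\frac{4H}{\varepsilon}+\frac{H\log^2(4H/\varepsilon)}{\log n},$$
*where the implied constants are universal. Signed replay attains the upper bound with failure probability at most $n^{-1/2}$.*

Relative to the $HL$ samples used by replay without reuse, the saving is a factor of order $\min\{(\log n)/L,\sqrt H\}$.

Some polynomial lower bound on $n$ is needed in the corollary. Indeed, $n$ identical copies of the two-state chain from the introduction amount to one chain observed $nN$ times. For that problem, the usual two-point argument requires $N\gtrsim H^3/(n\varepsilon^2)$ when $\varepsilon/H$ is small.

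## 4 Proofs

Throughout, we write $\rho=3e^{-\Lambda}$ and $t=\lfloor T/N\rfloor$.

### 4.1 Proof of Theorem 1, part (a)

For a path $\omega=(x_0,\dots,x_{\tau+1})$, let $\ell_x$ be the number of indices $i\le\tau$ with $x_i=x$. Let $e_x\in\mathcal X^{\ell_x}$ list the states that follow these visits. Define signed measures on $\mathcal X^m$ by
$$\Phi_{x,m}=p_x^{\otimes m}\quad(0\le m\le N),\qquad\Phi_{x,m}(e)=\mathbb E\big[W_x\mathbf 1\{m_x=m,\ \text{the deck at }x\text{ is }e\}\big]\quad(N<m\le T).$$

Given $x_0$ and $\tau<T$, a rollout follows $\omega$ and passes all its tests exactly when each visited state $x$ satisfies the following. If $\ell_x\le N$, its label is zero and its deck begins with $e_x$. If $\ell_x>N$, its label is $\ell_x$ and its deck equals $e_x$. Independence across states gives
$$\mathbb EZ=\sum_{\tau<T}\gamma^\tau\sum_\omega\mu(x_0)\,r(x_\tau)\prod_x\Phi_{x,\ell_x}(e_x).\tag{2}$$

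Put $\Delta_{x,m}=\Phi_{x,m}-p_x^{\otimes m}$. This measure is invariant under permutations of the coordinates, and it vanishes for $m\le N$. Expanding the product shows that the inner sum in (2) equals $\langle\mu\mathbf P^\tau,r\rangle+\sum_{S\ne\emptyset}E_S$, where $S$ ranges over subsets of $\mathcal X$ and
$$E_S=\sum_\omega\mu(x_0)\,r(x_\tau)\prod_{s\in S}\Delta_{s,\ell_s}(e_s)\prod_{x\notin S}p_x^{\otimes\ell_x}(e_x).\tag{3}$$

The measures $\Delta_{x,m}$ are not small in total variation, since a deck contains at most $N$ distinct states. They are, however, small on product test functions.

**Lemma 2 (One state).** *There are symmetric probability measures $\nu_{x,j}$ on $\mathcal X^j$, depending only on $(p_x,j,T)$, with the following property. For $0\le j\le m\le T$, complex functions $h_1,\dots,h_j$, and complex functions $g_{j+1},\dots,g_m$ of modulus at most one,*
$$\big|\langle\Delta_{x,m},\,h_1\otimes\dots\otimes h_j\otimes g_{j+1}\otimes\dots\otimes g_m\rangle\big|\le\rho T(3T^2)^{j+1}\,\langle\nu_{x,j},|h_1|\otimes\dots\otimes|h_j|\rangle .$$
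*For $j=0$, the last factor is one.*

The next lemma shows that product test functions suffice to control a Markov chain.

**Lemma 3 (Many states).** *For every $\tau<T$ and $k\ge1$, we have $\sum_{|S|=k}|E_S|\le(72\rho T^8)^k$.*

We defer both proofs and finish the argument. By (1), $72\rho T^8\le216e^{-4L}\le1/2$. Summing over $k$ and $\tau$ gives
$$|\mathbb EZ-J|\le H\gamma^T+432He^{-4L}\le\frac\varepsilon4\big(1+432e^{-3L}\big)\le\frac\varepsilon2 .$$
Since $\mathbb E\widehat J=\mathbb EZ$, part (a) follows. ∎

#### 4.1.1 Proof of Lemma 2

We may assume $m>N$. We drop the subscripts $x$ and $m$, and restrict all functions to the support of $p$.

**Step 1: The repetition pattern.** For $F\subseteq[m-1]$, let $\lambda_F$ be the law of the following list. Its first entry is drawn from $p$. Entry $l+1$ is a new independent draw if $l\in F$, and a copy of entry $l$ otherwise.

Let $\mathbb P_i$ be the law of a random set $F$ that contains each $l$ independently with probability $1-e^{-ai}$. Then $\Phi$ is the symmetrization of $\sum_F\beta_F\lambda_F$, where
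$$\beta_F=\mathbf 1\{|F|<N\}\sum_i\alpha_i\,\mathbb P_i(F).$$

For $z\in\{0,1\}^{m-1}$ with exactly $k$ zeros, the number $\psi_k=\sum_F\beta_F\prod_{l\in F}z_l$ depends only on $k$. Without the restriction $|F|<N$, it would equal $\sum_i\alpha_ie^{-aik}=Q(e^{-ak})$.

Under each $\mathbb P_i$, the mean of $|F|$ is at most $ma\deg Q\le N/8$. Hence $\mathbb P_i(|F|\ge N)\le(e/8)^N\le e^{-N}$. The conditions $N^2\ge1024m\Lambda$ and $m>N$ give $A\le e^{N/2}$ and $N\ge2\Lambda$. The restriction therefore changes $\psi_k$ by at most $e^{-\Lambda}$, and Lemma 1 yields
$$|\psi_k-\mathbf 1\{k=0\}|\le\rho\qquad\text{for }0\le k<m.\tag{4}$$

**Step 2: A unitary representation.** Let $\Pi=\mathbf 1p^\top$, the orthogonal projection of $L^2(p)$ onto the constants. Arrange the $m$ test functions in any order, and let $G_1,\dots,G_m$ be the corresponding diagonal matrices. The integral of their tensor product against $\lambda_F$ is
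$$p^\top G_1K_1G_2\cdots K_{m-1}G_m\mathbf 1,\qquad\text{where }K_l=\Pi\text{ if }l\in F\text{ and }K_l=\mathbf I\text{ otherwise.}$$
Define
$$U_w=\Pi+w(\mathbf I-\Pi),\qquad b(w)=p^\top G_1U_wG_2\cdots U_wG_m\mathbf 1=\sum_{k<m}b_kw^k.$$

Expand each factor $K_l=\mathbf I$ as $\Pi+(\mathbf I-\Pi)$. Record a factor $\Pi$ in position $l$ by $z_l=1$, and a factor $\mathbf I-\Pi$ by $z_l=0$. The pattern $z$ occurs for the set $F$ exactly when $\prod_{l\in F}z_l=1$. Thus the integral against $\sum_F\beta_F\lambda_F$ is $\sum_k\psi_kb_k$, while the integral against $p^{\otimes m}$ is $b_0$. By (4) and Cauchy's estimate, the two differ by at most
$$\rho T\max_{|w|=1}|b(w)|.\tag{5}$$
For $|w|=1$, the operator $U_w$ is unitary on $L^2(p)$.

**Step 3: An entrywise bound.** Let $|w|=1$. Let $V$ be any product of fewer than $T$ copies of $U_w$ and of diagonal matrices with entries of modulus at most one. Write $U_w=w\mathbf I+(1-w)\Pi$, and group the terms of the expansion of $V$ by the first and last factors in which $\Pi$ is selected.

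The term that never selects $\Pi$ is diagonal, with entries of modulus at most one. There are at most $T^2/2$ other groups. Each has the form
$$(1-w)\,G'\Pi G''\qquad\text{or}\qquad(1-w)^2\,G'\Pi V'\Pi G'',$$
where $G'$ and $G''$ are diagonal contractions and $V'$ is the unexpanded middle product. By unitarity, $V'$ is a contraction on $L^2(p)$. Hence $\Pi V'\Pi=(p^\top V'\mathbf 1)\Pi$ with $|p^\top V'\mathbf 1|\le1$. It follows that
$$|V|\preceq\mathbf I+2T^2\Pi\preceq3T^2\mathbf K,\qquad\text{where }\mathbf K=\frac{\mathbf I+2T^2\Pi}{1+2T^2}.$$

The matrix $\mathbf K$ is stochastic, with stationary law $p$. The functions $h_1,\dots,h_j$ cut the product defining $b(w)$ into $j+1$ products of the type $V$. If they appear in the order $\varsigma(1),\dots,\varsigma(j)$, then
$$|b(w)|\le(3T^2)^{j+1}\,\mathbb E\prod_{l=1}^j|h_{\varsigma(l)}(Y_l)|,$$
where $(Y_l)$ is the stationary chain with kernel $\mathbf K$. Substitute this into (5) and average over the shuffle. The lemma follows, with $\nu_{x,j}$ the symmetrized law of $(Y_1,\dots,Y_j)$. ∎

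#### 4.1.2 Proof of Lemma 3

Fix $S$ with $|S|=k$. Only paths that visit every state of $S$ contribute to (3).

**Step 1: Cutting the path.** Cut $\omega$ at the indices $i\le\tau$ with $x_i\in S$. This produces three kinds of pieces:

- a *head*, from $x_0$ to the first visit, whose size is its number of steps plus one;
- *bridges* between consecutive visits, whose sizes are their numbers of steps;
- a *tail*, from the last visit to $x_{\tau+1}$, whose size is its number of steps minus one.

The sizes sum to $\tau+1$. The weight of a piece is the product of the transition probabilities of its steps out of states not in $S$. We include the factor $\mu(x_0)$ in the weight of the head, and $r(x_\tau)$ in that of the tail.

The summand in (3) is the product of these weights and of the factors $\Delta_{s,\ell_s}(e_s)$. Here $e_s$ lists the second states of the bridges and tail that leave $s$. Since $\Delta_{s,\ell_s}$ is symmetric, the summand depends only on the multiset of pieces.

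**Step 2: Counting by arrivals.** For each $s\in S$, list in time order the $\ell_s$ pieces, head or bridges, that arrive at $s$. We claim that a tail and a family of such lists, with one head in total and total size $\tau+1$, come from a path if and only if:

- (i) exactly $\ell_s$ pieces, bridges or tail, leave each $s\in S$;
- (ii) the first entries of the lists are the head and $k-1$ bridges, and these bridges form a tree $\mathcal T$ on $S$ directed away from the endpoint $u$ of the head.

Moreover, the path is then unique.

Necessity is clear. For sufficiency, start from the tail and move backwards, always taking the last unused piece in the list of the current state. By (i), this process can end only on taking the head. At that point, each state has as many unused arrivals as unused departures. If the list at $s$ were not exhausted, its first entry would be unused, so the list at the parent of $s$ would not be exhausted either. Iterating up to $u$ would leave the head unused, a contradiction. The backward construction is forced, which gives uniqueness.

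**Step 3: Passing to departures.** Fix the numbers $(\ell_s)$, the rooted tree $\mathcal T$, and the starting state $v$ of the tail. Let $j_s$ be the number of children of $s$, and put $j_s'=j_s+\mathbf 1\{s=v\}$. Then $\sum_sj_s'=k$.

Call the bridges outside the tree *ordinary*. Exactly $\ell_s-1$ ordinary bridges arrive at $s$, and $\ell_s-j_s'$ leave it. We may assume the latter numbers are non-negative. A multiset of ordinary bridges with multiplicities $(n_b)$ has $\prod_s(\ell_s-1)!/\prod_bn_b!$ arrangements into arrival lists. It has $\prod_s(\ell_s-j_s')!/\prod_bn_b!$ arrangements into departure lists. We may therefore sum over departure lists instead, after multiplying by
$$\kappa=\prod_{s\in S}\frac{(\ell_s-1)!}{(\ell_s-j_s')!}\le T^k.$$

**Step 4: Separating the states.** The remaining constraints prescribe the total size and the number of ordinary bridges arriving at each state. We impose them using independent uniform points $\zeta$ and $(\xi_s)_{s\in S}$ on the unit circle.

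Let $(Y_i)_{i\ge0}$ now denote the chain with kernel $\mathbf P$ started at $y$, and let $\sigma\ge0$ be its hitting time of $S$. Define
$$h_s(y)=\mathbb E_y\big[\zeta^{\sigma+1};\,\sigma<T,\,Y_\sigma=s\big],\qquad g=\sum_{s\in S}\xi_sh_s,$$
$$f(y)=r(v)+\sum_{i=1}^{T-1}\zeta^i\,\mathbb E_y\big[r(Y_{i-1});\,\sigma\ge i\big],$$
where the expectations are over the chain only. These are the generating functions of the bridges to $s$, the ordinary bridges, and the tails, each with second state $y$. The generating function of the heads is $\langle\mu,h_u\rangle$.

Let $\Gamma_s$ be the tensor product of the functions $h_{s'}$ for the children $s'$ of $s$, of $f$ if $s=v$, and of $\ell_s-j_s'$ copies of $g$. The contribution of $((\ell_s),\mathcal T,v)$ to $E_S$ is exactly
$$\kappa\;\mathbb E_{\zeta,\xi}\Big[\zeta^{-\tau-1}\,\langle\mu,h_u\rangle\prod_{s\in S}\xi_s^{\,1-\ell_s}\,\langle\Delta_{s,\ell_s},\Gamma_s\rangle\Big].\tag{6}$$

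We have $|g|\le1$ and $|f|\le T$. Also $|h_s|\le\eta_s$, where
$$\eta_s(y)=\mathbb P_y\big(s\in\{Y_0,\dots,Y_{T-1}\}\big).$$
The functions $\eta_s$ do not depend on $S$, and $\sum_{s\in\mathcal X}\eta_s\le T$ pointwise.

Apply Lemma 2 at each $s$, treating $f/T$ as one of the bounded functions. Since $\sum_s(j_s+1)=2k-1$, the modulus of (6) is at most
$$T^{k+1}(\rho T)^k(3T^2)^{2k-1}\,\mathsf w(\mathcal T),\qquad\text{where}\quad\mathsf w(\mathcal T)=\langle\mu,\eta_u\rangle\prod_{s\in S}\Big\langle\nu_{s,j_s},\bigotimes_{s'\text{ child of }s}\eta_{s'}\Big\rangle .$$

**Step 5: Summing over sets.** Every pair $(S,\mathcal T)$ is obtained by assigning states to the vertices of one of at most $4^k$ rooted plane trees. Fix the plane tree, and sum $\mathsf w$ over all assignments, allowing repetitions.

Take a vertex whose $j$ children are all leaves. Summing over the states of these children gives a factor of at most $T^j$, because $\nu_{s,j}$ is a probability measure. Delete the children and repeat. The root contributes a final factor of at most $T$, so the total is at most $T^k$.

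There are at most $T^k$ choices of $(\ell_s)$ and $k\le2^k$ choices of $v$. Therefore
$$\sum_{|S|=k}|E_S|\le(4T)^k\,(2T)^k\,T^{k+1}(\rho T)^k(3T^2)^{2k-1}\le(72\rho T^8)^k.\qquad∎$$

### 4.2 Proof of Theorem 1, part (b)

When $Z\ne0$, the labels of the visited states sum to at most $T$, so at most $t$ of them are positive. Since $\pi_0^{-T}\le4$, Lemma 1 and (1) give
$$|Z|\le B:=4H\,T^{2t}e^{512T\Lambda/N}\le\exp\{c(L+HL^2/N)\}.\tag{7}$$

Let $\mathcal V$ be the set of states visited by a rollout. Reuse changes the law of $\mathcal V$, but only to a limited extent.

**Lemma 4.** *For every state $x$, we have $\mathbb P(x\in\mathcal V)\le T^{4t+2}He^L\,d(x)$.*

Consider two rollouts, with outputs $Z_1$ and $Z_2$. The first reads only the data at the states in its visited set $\mathcal V_1$. Replace these data by independent copies. The resulting data set has the original law and is independent of $(Z_1,\mathcal V_1)$.

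Run the second rollout on the new data with unchanged internal randomness, obtaining $(Z_2',\mathcal V_2')$. Then $Z_2'=Z_2$ unless $\mathcal V_2'$ meets $\mathcal V_1$. By Lemma 4,
$$|\operatorname{cov}(Z_1,Z_2)|=\big|\mathbb E[Z_1(Z_2-Z_2')]\big|\le2B^2\sum_x\mathbb P(x\in\mathcal V)^2\le\frac{2B^2\,(T^{4t+2}He^L)^2}{D_{\rm eff}}.$$
Finally, $\operatorname{var}(\widehat J)\le B^2/D+|\operatorname{cov}(Z_1,Z_2)|$ and $D\ge D_{\rm eff}$. The claim follows from (1), (7) and $t\le2HL/N$. ∎

#### 4.2.1 Proof of Lemma 4

Call step $i$, from $x_i$ to $x_{i+1}$, *fresh* if it reads a sample that the rollout has not read before. The sample indices in each deck are independent of the data. Hence, given the past, a fresh step has law $p_{x_i}$. A step that is not fresh leaves a state with a positive label, and steps are taken from at most $t$ such states.

Suppose that $x$ is visited. Starting from that visit, move backwards in time and collect steps for as long as they are fresh. On meeting a step out of a state $v$ that is not fresh, collect instead the earlier fresh step that read the same sample. Then resume from the first visit to $v$. No earlier step leaves $v$, so this happens at most $t$ times.

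In increasing order of time, the collected steps form a path from $x_0$ to $x$. Their times form a union of at most $2t+1$ intervals in $\{0,\dots,T-2\}$. There are at most $T^{4t+2}$ such sets of times.

Fix one such set, of size $k$. By successive conditioning, the probability that $x_0=y_0$ and that these steps are fresh and trace a given path $(y_0,\dots,y_k)$ is at most $\mu(y_0)\prod_l\mathbf P(y_{l-1},y_l)$. Summing over the paths that end at $x$ gives
$$(\mu\mathbf P^k)(x)\le H\gamma^{-k}d(x)\le He^Ld(x).$$
A union bound completes the proof. ∎

### 4.3 Proof of Lemma 1

Write $a=a_m$, and note that $a\Lambda\le1$. Let $\mathsf C_k$ be the Chebyshev polynomial of degree $k$. The absolute values of its coefficients sum to at most $(1+\sqrt2)^k\le e^k$.

For $i\in[\Lambda]$, set
$$k_i=\Big\lceil\frac{\pi}{2\sqrt{ai}}\Big\rceil\le\frac3{\sqrt{ai}},\qquad s_i=\frac{1-\cos(\pi/2k_i)}{1-e^{-ai}}.$$
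Since $1-\cos(\pi/2k_i)\le\pi^2/(8k_i^2)\le ai/2\le1-e^{-ai}$, we have $s_i\in(0,1]$. With $k_0=\lceil\sqrt{\Lambda/a}\,\rceil$, define
$$Q_m(v)=\frac{\mathsf C_{k_0}(e^{a\Lambda}v)}{\mathsf C_{k_0}(e^{a\Lambda})}\prod_{i=1}^{\Lambda}\mathsf C_{k_i}(1-s_i+s_iv).$$
Then $Q_m(1)=1$, and $\deg Q_m\le(2+6)\sqrt{\Lambda/a}=512m\Lambda/N$.

The $i$-th factor of the product vanishes at $v=e^{-ai}$, and has modulus at most one on $[0,1]$. For $0\le v\le e^{-a\Lambda}$, the leading ratio has modulus at most
$$1/\mathsf C_{k_0}(e^{a\Lambda})\le2e^{-k_0\sqrt{2a\Lambda}}\le2e^{-\Lambda},$$
where we used $\mathsf C_k(\cosh y)=\cosh ky$ and $\cosh y\le e^{y^2/2}$. This proves the bound on the values.

The $\ell_1$-norm of the coefficients is submultiplicative, and it equals one for $1-s_i+s_iv$. So the $i$-th factor has norm at most $e^{k_i}$. Since $\mathsf C_k(y)\ge y^k$ for $y\ge1$, the leading ratio has norm at most $e^{k_0}$. Thus $A_m\le e^{\deg Q_m}$. ∎

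### 4.4 Proof of Theorem 2

We use two classical facts. The first is Chebyshev's formula [Tim63, §2.11]: for $a>1$, the error of best uniform approximation of $1/(a-y)$ on $[-1,1]$ by polynomials of degree at most $K$ is
$$\frac{e^{-K\operatorname{arccosh}a}}{a^2-1}.$$
The second is duality (see [CL11, WY19]). If a continuous function on a compact interval has best degree-$K$ approximation error $E$, then there are two probability measures on that interval, with equal moments up to order $K$, under which its means differ by $2E$.

**The instances.** Take $n$ pairs of states $(i,i')$. State $i$ has reward one, moves to $i'$ with probability $q_i$, and otherwise stays put. State $i'$ is absorbing with reward zero. This is the two-state building block of [AMK13, PW19]. Let $\mu$ be uniform on the states with reward one. Then $\|d\|_2^2\le\|d\|_\infty\le1/n$, and
$$J=\frac1n\sum_{i=1}^n\varphi(q_i),\qquad\varphi(q)=\frac1{1-\gamma+\gamma q}.\tag{8}$$

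Suppose that $N\le c_2(\sqrt HL+HL^2/\log n)$, with $c_2=1/(512e)$. Set
$$K=\min\{N,\lceil\log_2(2n)\rceil\},\qquad b=\frac{K}{4eN}.$$
Since $\log n\ge3L$, we have $N\le HK$. Moreover, either $N\le2c_2\sqrt HL$ or $N\le2c_2HL^2/\log n$. As $K\le\min\{N,2\log n\}$, both cases give $NK\le4c_2HL^2$.

**The values are separated.** Substituting $q=b(1-y)/2$ gives
$$\varphi(q)=\frac{2}{\gamma b}\cdot\frac1{a-y},\qquad\text{where}\quad a-1=\frac2{\gamma Hb}\le\frac{16eN}{HK}\le44.$$
The two facts provide priors on $[0,b]$, with equal moments up to order $K$, under which the means of $\varphi$ differ by
$$\frac{2H}{a+1}e^{-K\operatorname{arccosh}a}\ge\frac H{23}e^{-\sqrt{32eNK/H}}\ge\frac H{23}e^{-L/2}=\frac{e^{L/2}}{92}\,\varepsilon\ge4\varepsilon .$$
Here we used $\operatorname{arccosh}a\le\sqrt{2(a-1)}$ and $L\ge12$.

Draw the $q_i$ independently from either prior. By Chebyshev's inequality, $J$ is within $\varepsilon/2$ of its prior mean except with probability at most $H^2/(n\varepsilon^2)\le1/16$.

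**The data are close.** The numbers of observed exits form a sufficient statistic. We have
$$\binom Nkq^k(1-q)^{N-k}=\sum_{j=k}^N(-1)^{j-k}\binom Nj\binom jkq^j.$$
Hence the $\ell_1$-distance between the two marginal laws of one count is at most
$$\sum_{K<j\le N}\binom Nj(2b)^j\le\sum_{K<j\le N}\Big(\frac{K}{2j}\Big)^j.$$
The sum is empty if $K=N$, and is at most $2^{-K}\le1/(2n)$ otherwise. So the two laws of the whole data set are within $1/4$ in total variation.

An estimator with accuracy $\varepsilon$ and confidence $3/4$ would give a test between the priors whose two error probabilities sum to at most $2(\frac14+\frac1{16})<\frac34$. This is impossible. ∎

### 4.5 Proof of Corollary 1

Apply Theorem 1 with accuracy $\min\{\varepsilon,1\}$. Since $\varepsilon\le\sqrt H$, this at most doubles $L$. For $N\ge416\sqrt HL$, Chebyshev's inequality and $\varepsilon\ge8e^{-L}$ give
$$\mathbb P(|\widehat J-J|>\varepsilon)\le\frac{4\operatorname{var}(\widehat J)}{\varepsilon^2}\le\frac1n\exp\{c(L+HL^2/N)\}.$$
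This is at most $n^{-1/2}\le1/4$ once $c_3$ is large enough and $N\ge4cHL^2/\log n$.

For $L\ge12$, the lower bound is Theorem 2. For $L<12$, the condition $\varepsilon\le\sqrt H$ bounds $H$ by a universal constant. The claimed rate is then of constant order, and $N^*\ge1$ suffices. ∎

## 5 Discussion

When the occupancy measure is well spread, the value of an MRP can be estimated from far fewer samples per state than one trajectory may consume there. The gain grows logarithmically with the effective number of states and stops at a factor of order $\sqrt H$. It concerns the scalar value only: as the introduction shows, recovering the value function in the $\ell_\infty$-norm requires $N\gtrsim H$. Our constants are large, and we make no claim about practical performance.

Two ranges of the parameters are not settled here. When $\varepsilon$ is a small constant multiple of $H$, our bounds differ by a factor of order at most $\log^2H$. We have also not identified the smallest exponent $c_3$ for which Corollary 1 holds.

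There are also two broader questions. Our analysis relies on the value being a sum over paths, and we do not know whether the *optimal* value of a decision process admits a similar gain. It would also be interesting to treat data collected along trajectories, where the number of samples at a state depends on the transitions observed elsewhere.

## Appendix A: Bias of the plug-in estimator

**Proposition 1.** *For all $n$ and $N$, there is an instance in $\mathfrak M(n)$ on which the plug-in estimate of $J$ has bias at least $2^{-11}H\min\{1,H/N\}$.*

*Proof.* Use the instance (8) with every $q_i$ equal to $q=1/H$. The bias is $\mathbb E\varphi(\widehat q)-\varphi(q)$, where $N\widehat q\sim\mathrm{Bin}(N,q)$. Direct calculation gives
$$\varphi(\widehat q)-\varphi(q)-\varphi'(q)(\widehat q-q)=\gamma^2\varphi(q)^2\varphi(\widehat q)(\widehat q-q)^2\ge\frac{H^3}{32}(q-\widehat q)_+^2 .$$
Let $Y=N(\widehat q-q)$ and $v=\mathbb EY^2\ge N/(2H)$. Since $\mathbb EY=0$ and $\mathbb EY^4\le3v^2+v$, the inequalities of Jensen and Hölder yield
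$$\mathbb E(-Y)_+^2\ge\frac{(\mathbb E|Y|)^2}{4}\ge\frac{v^3}{4\,\mathbb EY^4}\ge\frac{\min\{v,v^2\}}{16}.$$
Taking expectations in the first display proves the claim. ∎

## References

[AB51] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 1951.

[AMK13] M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

[Car85] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 1985.

[CKSV18] D. Cohen-Steiner, W. Kong, C. Sohler and G. Valiant. Approximating the spectrum of a graph. *KDD*, 2018.

[CL11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

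[DJW20] Y. Duan, Z. Jia and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

[FMWE10] R. Fonteneau, S. Murphy, L. Wehenkel and D. Ernst. Model-free Monte Carlo-like policy evaluation. *AISTATS*, 2010.

[Gro96] L. K. Grover. A fast quantum mechanical algorithm for database search. *STOC*, 1996.

[HV22] X. Huang and E. Viola. Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory*, 2022.

[JVHW15] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory*, 2015.

[KO23] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. *SODA*, 2023.

[KPRWJ20] K. Khamaru, A. Pananjady, F. Ruan, M. J. Wainwright and M. I. Jordan. Is temporal difference learning optimal? An instance-dependent analysis. arXiv:2003.07337.

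[LWCC20] G. Li, Y. Wei, Y. Chi and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

[MLBP16] T. Mandel, Y.-E. Liu, E. Brunskill and Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.

[MZJW22] C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory*, 2022.

[OSW16] A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

[PW19] A. Pananjady and M. J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. arXiv:1909.08749.

[Tim63] A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[TKV17] K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

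[VV11] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

[Whi55] P. Whittle. Some distribution and moment formulae for the Markov chain. *J. Roy. Statist. Soc. B*, 1955.

[WY19] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[YW20] M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.

[ZC24] M. Zurek and Y. Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616.

[ZC26] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
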